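# The Minimax Rate of Vertical Asynchronous Federated Learning without Sample Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical asynchronous federated learning, $M$ clients hold different features of the same $N$ samples, and each iteration activates one random client on one random sample. Chen, Jin, Sun and Yin proved the rate $\mathcal O(1/\sqrt K)$ after $K$ iterations for nonconvex objectives. This paper improves the rate to $\mathcal O(\Lambda\ln(4M)/K)$, where $\Lambda$ is an explicit function of $N$ and the activation probabilities, and proves a lower bound $\Omega(\Lambda/K)$ for all randomized first-order protocols. For $M\ge2$ equally active clients, $\Lambda=MN^{1-1/M}$. The method allows nonlinear embeddings and needs no bound on delays, gradients or variance. For strongly convex objectives, a restarted version converges linearly.

## 1 Introduction

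Vertical federated learning (FL) trains one model on features that are split among several clients. Each client maps its features to an embedding, and a server evaluates the loss on the embeddings of all clients. Even a single stochastic gradient therefore depends on every client.

The VAFL method of Chen, Jin, Sun and Yin [1] lets clients connect at random times and draw samples independently. The server fills in the missing embeddings from a table of earlier uploads. This avoids waiting, but the table has $NM$ entries and an iteration refreshes only one. A typical entry is thus at least of order $NM$ iterations old.

We ask how fast learning can be in this setting. For equally active clients, the answer is set by a birthday problem: it takes about $MN^{1-1/M}$ iterations, for fixed $M$, until *some* sample has been drawn by all clients. One step of gradient descent can be simulated in that time, and no protocol does better.

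### 1.1 Prior art

Three lines of work are relevant.

**Asynchronous vertical FL.** Theorems 1 and 3 of [1] give the nonconvex rate $\mathcal O(1/\sqrt K)$ under bounded and geometrically tailed delays. Theorems 2 and 4 there give $\mathcal O(1/K)$ under strong convexity. Wang et al. [2] treat zeroth-order clients in the same setting, under bounded delay. For linear predictors, asynchronous SVRG and SAGA methods have linear rates under strong convexity [3, 4] and the rate $\mathcal O(1/K)$ without convexity [4]. Those methods coordinate samples: one party picks an index, and all parties evaluate it. We know of no earlier nonconvex $\mathcal O(1/K)$ rate, or matching lower bound, for uncoordinated sampling.

**Variance reduction.** For centralized nonconvex finite sums, recursive gradient estimators [5, 6, 7] attain $\mathcal O(\sqrt N/K)$, which is optimal [6, 8, 9]. Reference points at several time scales appear in nested variance reduction [10] and in tree-based SPIDER [11]. Our estimator builds on these ideas, and it partitions time as the exponential histograms of [12] do. Its new feature is to estimate second differences of gradients on disjoint later time windows.

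**Lower bounds.** Chains of hidden directions with smooth gates come from [13, 14], and assigning one chain to each sample comes from [6, 8]. We construct a chain that advances only when many clients have recently drawn the same sample.

### 1.2 This work

The paper has three contributions.

1. A *multiscale method* for the random activation and sampling model of [1]. It exchanges $\mathcal O(\log 2N)$ embedding-sized vectors per iteration on average, and $\mathcal O(1)$ for three or more equally active clients.

2. *Faster rates*: $\mathcal O(1/K)$ in the nonconvex case, with a constant sublinear in $N$, and a linear rate in the strongly convex case.

3. A *matching lower bound* in the nonconvex case. It holds for all $N$, $M$ and activation probabilities, and leaves a gap of only $\mathcal O(\ln 4M)$.

## 2 Vertical federated learning

This section states the problem and the method.

### 2.1 Problem statement

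Let $\theta=(\theta_0,\theta_1,\dots,\theta_M)$, where the server owns $\theta_0$ and client $m$ owns $\theta_m$. The objective is

$$
F(\theta)=\frac1N\sum_{n=1}^N f_n(\theta),\qquad f_n(\theta)=\ell_n\big(\theta_0,h_{n,1}(\theta_1),\dots,h_{n,M}(\theta_M)\big)+\sum_{m=1}^M r(\theta_m).
$$

Here $h_{n,m}$ is client $m$'s embedding of sample $n$, $\ell_n$ is the loss with the $n$-th label, and $r$ is a known regularizer. All are differentiable.

At iteration $k\ge1$, client $m_k$ is activated and draws sample $n_k$. It can evaluate only $h_{n_k,m_k}$ and its derivatives. The activation probabilities are $0<q_1\le\dots\le q_M$. Define

$$
\tau_\nu=\Big(\frac{N^{\nu-1}}{q_1\cdots q_\nu}\Big)^{1/\nu},\qquad 
\Lambda=\max\Big\{\frac{\sqrt N}{q_1},\ \tau_2,\dots,\tau_M\Big\}. \tag{1}
$$

Then $M\sqrt N\le\Lambda\le N/q_1$. If $M\ge2$ and all $q_m=1/M$, then $\Lambda=MN^{1-1/M}$.

### 2.2 Asynchronous client updates

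Set $\lambda=\ln(4M)$ and $s=2\lceil6\lambda\Lambda\rceil\le14\lambda\Lambda$. Set $\gamma=3$ if $\Lambda\ge N^{2/3}/q_1$, and $\gamma=2$ otherwise.

*Round* $t\ge0$ consists of iterations $ts+1,\dots,(t+1)s$. The model during this round is $x^t$, so the model after $k$ iterations is $\theta^k=x^{\lfloor k/s\rfloor}$. Write $\mathbf g^t=(\nabla f_n(x^t))_{n\le N}$.

**Windows.** A *dyadic interval* is a set of integers $[a,a+w)$, where $w\in\{1,2,4,\dots\}$ divides $a$. A *window* is a dyadic interval $W$ of rounds with $a>0$. Its *anchors* are the points $x^{a-iw}$ with $0\le i\le6$ and $a-iw\ge0$.

Let $u=\lceil w^{2/\gamma}\rceil s/2$. The first $u$ iterations of $W$ are its *upload phase*, and the next $u$ are its *query phase*. Both fit in $W$, since $2u\le ws$.

Let $S_{W,m}$ be the set of samples drawn by every client $m'\ne m$ in the upload phase and by client $m$ in the query phase. Put $S_{W,0}=S_{W,1}$. The probability $p_{w,m}=\mathbb P(n\in S_{W,m})$ is determined by $w,m,N$ and the $q$'s. For a family $\mathbf a=(a_n)_{n\le N}$ of parameter vectors, define the Horvitz–Thompson estimate [15] block by block:

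$$
[\mathcal A_W\mathbf a]_m=\frac1{Np_{w,m}}\sum_{n\in S_{W,m}}[a_n]_m,\qquad m=0,\dots,M. \tag{2}
$$

By the end of $W$, the owner of block $m$ will have accumulated $[\mathcal A_W\mathbf g^t]_m$ for every anchor $x^t$ of $W$.

### 2.3 The multiscale update rule

Every integer $t\ge1$ has a unique expansion $t=\sum_{l=0}^{l_*}b_l2^l$ with digits $b_l\in\{1,2\}$. List its summands in nonincreasing order as $w_1,\dots,w_J$, with $b_l$ copies of $2^l$. Put $t_0=0$, $t_j=w_1+\dots+w_j$ and $I_j=[t_{j-1},t_j)$. These intervals are dyadic and partition $[0,t)$. Moreover,

$$
w_J=1,\qquad w_j\in\{w_{j+1},2w_{j+1}\}\quad(j<J),\qquad t-t_{j-1}<4w_j. \tag{3}
$$

Define the slopes $\mathbf d_j=(\mathbf g^{t_j}-\mathbf g^{t_{j-1}})/w_j$, with $\mathbf d_0=0$. The update is

$$
x^t=x^{t-1}-\eta v^t,\qquad 
v^t=\nabla F(x^0)+\sum_{j=1}^{J-1}(t-1-t_{j-1})\,\mathcal A_{I_{j+1}}(\mathbf d_j-\mathbf d_{j-1}). \tag{4}
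$$

By (3), $\mathbf d_j-\mathbf d_{j-1}$ involves only anchors of $I_{j+1}$. So each party computes its block of $v^t$ from its own sums over finished windows. These sums do not change while a client is inactive, and it can perform missed updates when it next connects.

> **Algorithm 1: Multiscale vertical asynchronous FL**
>
> **Initialize:** each party holds its blocks of $x^0$ and $\nabla F(x^0)$.
>
> **When client $m$ is activated and draws $n$:**
>
> 1. It reads the iteration counter and applies its pending updates (4).
> 2. For each window in its upload or query phase, it uploads $h_{n,m}$ at the anchors, unless it already did so in this window.
> 3. For each window $W$ in which $n$ has just entered $S_{W,m}$, the server returns $\nabla_{h_{n,m}}\ell_n$ at the anchors. The client backpropagates, adds $\nabla r$, and updates its sums (2). If $m=1$, the server also updates its sums for block $0$.
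>
> **When a round ends:** the server applies (4) to block $0$.

The initialization can use the same random draws. It takes one sweep to upload all embeddings at $x^0$ and another to download the gradients. A sweep ends when every pair $(m,n)$ has been drawn.

## 3 Convergence analysis

We use two assumptions. All proofs are in the supplementary materials.

**Assumption 1.** The pairs $(m_k,n_k)$ are i.i.d., with $\mathbb P(m_k=m,n_k=n)=q_m/N$.

**Assumption 2.** With $F^*=\inf F$, we have $F(\theta^0)-F^*\le\Delta$. For all $x,x'$,

$$
\frac1N\sum_{n=1}^N\|\nabla f_n(x)-\nabla f_n(x')\|^2\le L^2\|x-x'\|^2 .
$$

Assumption 1 is the sampling model of [1]. The smoothness condition holds if every $\nabla f_n$ is $L$-Lipschitz. Per-sample Lipschitz bounds are assumed in [2]. They are also used in the proof of Lemma 2 of [1], although that paper states smoothness only for $F$.

Under Assumption 1, a sweep lasts more than $j$ iterations with probability at most $NMe^{-q_1j/N}$. Initialization therefore takes $\mathcal O(N\ln(2NM)/q_1)$ iterations in expectation.

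### 3.1 Convergence for nonconvex objectives

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $\eta=1/(220L)$ satisfies, for every $K\ge1$,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\theta^k)\|^2\le\frac{440\,sL\Delta}{K}=\mathcal O\Big(\ln(4M)\,\frac{\Lambda L\Delta}{K}\Big).
$$

*These $K$ iterations use at most $7K(3+\frac12\log_2N)$ embedding uploads, and at most $68K$ if $\gamma=3$. The same bounds hold for the returned gradients.*

For comparison, the proof of Theorem 1 in [1] gives a term of order $DL\Delta/(q_1K)$ plus a term of order $1/\sqrt K$. The delay bound $D$ is at least of order $NM$ when one table entry is refreshed per iteration. For equally active clients, Theorem 1 removes the $1/\sqrt K$ term and reduces the coefficient of $L\Delta/K$ from order $M^2N$ to order $M\ln(4M)N^{1-1/M}$.

### 3.2 Convergence under strong convexity

The next result needs only the inequality $\|\nabla F\|^2\ge2\mu(F-F^*)$, which follows from $\mu$-strong convexity.

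**Theorem 2.** *Suppose this inequality holds with $0<\mu\le L$, along with Assumptions 1 and 2. Repeatedly run Algorithm 1 for $T=\lceil440L/\mu\rceil$ rounds and restart from a uniformly chosen point among $x^0,\dots,x^{T-1}$. For $0<\varepsilon\le\Delta/2$, this gives $\mathbb EF(\hat\theta)-F^*\le\varepsilon$ within*

$$
\mathcal O\Big(\Big[\frac{N\ln(2NM)}{q_1}+\ln(4M)\,\Lambda\frac L\mu\Big]\ln\frac\Delta\varepsilon\Big)
$$

*iterations in expectation, including all initializations.*

## 4 Lower bound: The cost of uncoordinated sampling

The lower bound allows the parties to pool everything they have observed.

**Definition 1.** A *$B$-protocol* is a randomized procedure that, at iteration $k$, observes $(m_k,n_k)$ and performs two steps in order.

- *Forward step:* up to $B$ adaptive calls, each returning the value and Jacobian of $h_{n_k,m_k}$ at a chosen point.
- *Backward step:* up to $B$ adaptive calls, each returning the value and gradient of a chosen $\ell_n$ at a chosen argument.

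After $K$ iterations it outputs an arbitrary point $\hat\theta$.

The loss may thus be evaluated at stale, extrapolated or invented embeddings. Algorithm 1 of [1] and our Algorithm 1 both fit this model.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Fix $N,M,q_1,\dots,q_M$, $L,\Delta>0$, $B\ge1$ and $K\ge MN/q_1$. Under Assumption 1, for every $B$-protocol there is a finite-dimensional instance satisfying Assumption 2 on which*

$$
\mathbb E\|\nabla F(\hat\theta)\|^2\ge c_0\frac{\Lambda L\Delta}{K}.
$$

*This holds even if all embeddings, losses and their derivatives at $\theta^0=0$ are given for free.*

The instances that produce the terms $\tau_\nu$ in (1) have $f_1=\dots=f_N$. Their gradient variance is zero, so their difficulty comes entirely from the lack of coordination.

**Corollary 1.** *Let $K\ge(N/q_1)\max\{M,16\ln(2NM)\}$ and $B\ge7(1+\log_2K)$. Let $\mathcal E_K$ be the minimax value of $\mathbb E\|\nabla F(\hat\theta)\|^2$ over $B$-protocols under Assumptions 1 and 2, with initialization counted in $K$. For a universal constant $C$,*

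$$
c_0\frac{\Lambda L\Delta}{K}\le\mathcal E_K\le C\ln(4M)\frac{\Lambda L\Delta}{K}.
$$

## 5 Remarks

For a fixed number $M\ge2$ of equally active clients, the minimax rate is $\Theta(N^{1-1/M}L\Delta/K)$. Measured in iterations, two clients match the centralized rate $\sqrt N/K$. Three or more are slower by a power of $N$.

The results have some limits. Algorithm 1 needs the activation probabilities, and its server keeps $\mathcal O(\log K)$ embedding tables. The privacy perturbation of [1] is not analyzed here. The lower bound uses high-dimensional nonlinear embeddings, so special models may admit faster methods. The constants are not optimized, and closing the $\ln(4M)$ gap remains open.

---

# Supplementary materials

Section A contains the supporting lemmas. Section B proves the upper bounds, Section C the lower bound, and Section D the corollary.

## A Supporting lemmas

For $\mathbf a=(a_n)_{n\le N}$, write $\bar{\mathbf a}=\frac1N\sum_na_n$ and $\|\mathbf a\|_N^2=\frac1N\sum_n\|a_n\|^2$. The first lemma says that a window of $w$ rounds is as accurate as a minibatch of size about $w^2$.

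**Lemma 1.** *For a window $W$ of length $w$ and a deterministic family $\mathbf a$,*

$$
\mathbb E\,\mathcal A_W\mathbf a=\bar{\mathbf a},\qquad \mathbb E\|\mathcal A_W\mathbf a-\bar{\mathbf a}\|^2\le\frac4{w^2}\|\mathbf a\|_N^2.
$$

*Proof.* It suffices to treat one block $m\ge1$, since block $0$ uses the sample set of block $1$. Put $p=p_{w,m}$, $y=w^{2/\gamma}\ge1$ and $Y=(w^2/N)^{1/\gamma}$. We have $u\ge6\lambda\Lambda y$. Since $\Lambda\ge N^{1-1/\gamma}/q_1$, we also have $q_1\Lambda y/N\ge Y$.

*Step 1: a product bound.* We claim that

$$
\beta:=\prod_{m'=1}^M\min\{1,q_{m'}\Lambda y/N\}\ge\min\{1,w^2/N\}. \tag{5}
$$

Suppose exactly $\nu$ factors are below one. They are the first $\nu$. If $\nu\ge\gamma$, then $\beta=(\Lambda y/\tau_\nu)^\nu/N\ge y^\gamma/N$. If $\nu<\gamma$, then $\beta\ge Y^\nu\ge\min\{1,Y^\gamma\}$. Both cases give (5).

*Step 2: the inclusion probability.* Let $P(j)$ be the probability that all clients $m'\ne m$ draw a fixed sample within $j$ iterations. It is nondecreasing in $j$. For $X$ Poisson with mean $u/2$, Poisson splitting gives

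$$
\prod_{m'\ne m}\big(1-e^{-q_{m'}u/(2N)}\big)=\mathbb EP(X)\le P(u)+\mathbb P(X>u).
$$

By Chernoff's bound, $\mathbb P(X>u)\le(e/4)^{u/2}\le e^{-u/6}\le4^{-\sqrt N}\le1/(3N)$.

The two phases are independent, so $p\ge P(u)(1-e^{-q_mu/(2N)})$. Concavity gives $1-e^{-3\lambda z}\ge(1-e^{-3\lambda})\min\{1,z\}$ for $z\ge0$, and $(1-e^{-3\lambda})^M\ge63/64$. Hence

$$
p\ge\frac{63}{64}\beta-\frac1{3N}\ge\frac12\min\{1,w^2/N\}.
$$

If $w^2>N$, then $Y>1$, and a union bound also gives

$$
1-p\le Me^{-q_1u/N}\le M(4M)^{-6Y}\le4^{-6Y}\le Y^{-\gamma}=N/w^2.
$$

Thus $(1-p)/(Np)\le2/w^2$ for every $w$.

*Step 3: the variance.* Unbiasedness follows from (2). When balls are thrown independently into bins, nondecreasing functions of disjoint sets of ball–bin indicators have nonpositive covariance [16]. Take iterations as balls and client–sample pairs as bins. By symmetry, the variables $X_n=\mathbf 1\{n\in S_{W,m}\}$ then have a common pairwise covariance $-\kappa$, with $0\le\kappa\le p(1-p)$. For $b_n=[a_n]_m$,

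$$
\mathbb E\Big\|\sum_n(X_n-p)b_n\Big\|^2=\big(p(1-p)+\kappa\big)\sum_n\|b_n\|^2-\kappa\Big\|\sum_nb_n\Big\|^2\le2p(1-p)\sum_n\|b_n\|^2.
$$

Divide by $(Np)^2$, apply Step 2, and sum over blocks. ∎

The next lemma is a square-function inequality of classical Littlewood–Paley type. It prevents the number of scales from entering the rate.

**Lemma 2.** *Let $(\alpha_i)_{i\in\mathbb Z}$ be a finitely supported sequence in a Hilbert space. For a dyadic interval $I$, let $D(I)$ be the average of $\alpha_i$ over $I$. Put $I^-=I-|I|$ and $\delta(I)=D(I)-D(I^-)$. Then*

$$
\sum_I|I|\,\|\delta(I)\|^2\le49\sum_i\|\alpha_i\|^2.
$$

*Proof.* Let $\hat I$ be the dyadic parent of $I$. With sums over $|I|=2^l$, define

$$
E_l=\sum|I|\|D(I)\|^2,\qquad H_l^2=\sum|I|\|D(I)-D(\hat I)\|^2,\qquad A_l^2=\sum|I|\|\delta(I)\|^2.
$$

The parallelogram law gives $H_l^2=E_l-E_{l+1}$, so $\sum_lH_l^2\le E_0=\sum_i\|\alpha_i\|^2$. Next,

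$$
\delta(I)=\big[D(I)-D(\hat I)\big]-\big[D(I^-)-D(\widehat{I^-})\big]+\big[D(\hat I)-D(\widehat{I^-})\big].
$$

The last bracket is $0$ if $I$ is a right child and $\delta(\hat I)$ if it is a left child. Minkowski's inequality therefore gives $A_l\le2H_l+A_{l+1}/\sqrt2$.

The sequence $(A_l)$ is square summable, because $A_l^2\le4E_l\le4\cdot2^{-l}(\sum_i\|\alpha_i\|)^2$. Taking $\ell^2$ norms yields $\|A\|_2\le2(1-2^{-1/2})^{-1}\|H\|_2\le7\|H\|_2$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, for every $T\ge1$,*

$$
\sum_{t=1}^T\mathbb E\|v^t-\nabla F(x^{t-1})\|^2\le219^2L^2\sum_{t=1}^T\mathbb E\|x^t-x^{t-1}\|^2.
$$

*Proof.* All variables take finitely many values, so all expectations exist. Fix $t$ and put $\mathbf b_j=\mathbf d_j-\mathbf d_{j-1}$. Since $t_{J-1}=t-1$, summation by parts gives

$$
\mathbf g^{t-1}-\mathbf g^0=\sum_{j<J}w_j\mathbf d_j=\sum_{j<J}(t-1-t_{j-1})\mathbf b_j.
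$$

Consequently,

$$
v^t-\nabla F(x^{t-1})=\sum_{j<J}(t-1-t_{j-1})\big(\mathcal A_{I_{j+1}}\mathbf b_j-\bar{\mathbf b}_j\big).
$$

By (4), each $x^i$ depends only on draws before round $i$. So $\mathbf b_j$ is determined before the window $I_{j+1}$ starts, while $\mathcal A_{I_{j+1}}$ depends only on draws inside it. These windows are consecutive and disjoint. By Lemma 1, the summands are martingale differences.

By (3), $t-1-t_{j-1}\le w_j+4w_{j+1}\le6w_{j+1}$. Orthogonality and Lemma 1 now give

$$
\mathbb E\|v^t-\nabla F(x^{t-1})\|^2\le144\sum_{j<J}\mathbb E\|\mathbf b_j\|_N^2. \tag{6}
$$

We apply Lemma 2 pathwise, with $\alpha_i=\mathbf g^{i+1}-\mathbf g^i$ for $0\le i<T$ and $\alpha_i=0$ otherwise. For $t\le T$ we have $\mathbf d_j=D(I_j)$. If $j=1$ or $w_{j-1}=w_j$, then $\mathbf b_j=\delta(I_j)$. If $w_{j-1}=2w_j$, then $\mathbf b_j=\delta(I_j)+\frac12\delta(I_j^-)$.

By (3), a dyadic interval $I$ occurs in the partition of $[0,t)$ for at most $3|I|$ values of $t$. The sum of (6) over $t\le T$ is therefore at most

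$$
432\,\mathbb E\sum_I|I|\Big(\|\delta(I)\|_N+\tfrac12\|\delta(I^-)\|_N\Big)^2\le432\cdot\frac94\cdot49\sum_{i}\mathbb E\|\alpha_i\|_N^2.
$$

The constant is $47628\le219^2$, and $\|\alpha_i\|_N\le L\|x^{i+1}-x^i\|$ for $0\le i<T$. ∎

## B Convergence of the multiscale method

### B.1 Proof of Theorem 1

By Jensen's inequality, $\nabla F$ is $L$-Lipschitz. The descent lemma and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give, as in [7],

$$
F(x^t)\le F(x^{t-1})-\frac\eta2\|\nabla F(x^{t-1})\|^2-\Big(\frac1{2\eta}-\frac L2\Big)\|x^t-x^{t-1}\|^2+\frac\eta2\|v^t-\nabla F(x^{t-1})\|^2.
$$

For $\eta=1/(220L)$ we have $\frac1{2\eta}-\frac L2=\frac{219L}2\ge\frac\eta2\,219^2L^2$. Summing and using Lemma 3, we obtain for every $T$

$$
\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|^2\le440L\big(F(x^0)-F^*\big). \tag{7}
$$

Each round accounts for $s$ of the indices $k$, which proves the rate.

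At most $K/(ws)$ windows of length $w$ start within the first $K$ iterations. Each causes at most $7\min\{2u,NM\}$ uploads, and the same bound holds for its returned gradients. Since $2u\le ws$ and $s\ge M\sqrt N$, the total is at most

$$
7K\sum_{l\ge0}\min\{1,2^{-l}\sqrt N\}\le7K\big(3+\tfrac12\log_2N\big).
$$

If $\gamma=3$, then $2u\le2w^{2/3}s$, and the total is at most $14K\sum_{l\ge0}2^{-l/3}\le68K$. ∎

### B.2 Proof of Theorem 2

Condition on the starting point of a run, and let $x^+$ be the restart point. By (7),

$$
\mathbb EF(x^+)-F^*\le\frac{440L}{2\mu T}\big(F(x^0)-F^*\big)\le\frac12\big(F(x^0)-F^*\big).
$$

So $\lceil\log_2(\Delta/\varepsilon)\rceil$ runs suffice. Each costs one initialization and $sT$ further iterations. ∎

## C Proof of Theorem 3

Throughout, $r=0$, and the objective ignores all blocks that are not mentioned.

### C.1 A chain shared by $\nu$ clients

Fix nonnegative $C^\infty$ functions on $[0,\infty)$ as follows.

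- $\chi$ is nonincreasing, equals $1$ on $[0,\frac14]$, and vanishes on $[\frac13,\infty)$.
- $\Gamma$ is nonincreasing, equals $1$ on $[0,\frac1{16}]$, and vanishes on $[\frac18,\infty)$.
- $\psi$ is nondecreasing, vanishes on $[0,\frac16]$, has $\psi'\ge1$ on $[\frac14,16]$, and is constant on $[17,\infty)$.
- $\phi$ is nondecreasing, equals $(1+\|\Gamma'\|_\infty\|\psi\|_\infty)\rho$ for $\rho\in[0,\frac14]$, and is constant on $[\frac13,\infty)$.

A chain of length $T$ has *targets* $\xi_1,\dots,\xi_T\in\{1,\dots,d\}$. Client $m\le\nu$ owns $z_{1,m},\dots,z_{T,m}\in\mathbb R^d$. Let $e_1,\dots,e_d$ be the standard basis. Put $z_i=(z_{i,m})_{m\le\nu}$, and let $z_i^*=\nu^{-1/2}(e_{\xi_i},\dots,e_{\xi_i})$, a unit vector. Define

$$
\omega_{i,m}=\|\sqrt\nu\,z_{i,m}-e_{\xi_i}\|^2,\qquad \rho_i=\|z_i-z_i^*\|^2=\frac1\nu\sum_{m\le\nu}\omega_{i,m},\qquad \sigma_i=\sum_{j<i}\rho_j.
$$

With $Q(z_i)=\frac12(\|z_i\|-1)_+^2$, set

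$$
\Phi(z)=\sum_{i=1}^T\big[\phi(\rho_i)+\Gamma(\sigma_i)\psi(\rho_i)+Q(z_i)\big]. \tag{8}
$$

**Lemma 4.** *There are universal constants $L_0,\Delta_0$ such that $\nabla\Phi$ is $L_0$-Lipschitz and $\Phi(0)-\inf\Phi\le\Delta_0T$. Moreover, $\|\nabla\Phi(z)\|\ge\frac12$ whenever $\rho_T\ge\frac12$.*

*Proof.* The product $\Gamma(\sigma_i)\psi(\rho_i)$ is supported in the closed set $Z_i=\{\sigma_i\le\frac18,\ \rho_i\ge\frac16\}$. These sets are pairwise disjoint, since $\rho_i\ge\frac16$ forces $\sigma_l>\frac18$ for $l>i$. So near any point at most one product is nonzero.

For $\varphi\in\{\phi,\Gamma,\psi\}$, the derivative $\varphi'$ has compact support. Hence $y\mapsto\varphi(\|y\|^2)$ has value, gradient and Hessian bounded independently of the dimension. Each product therefore has a universally bounded Hessian. The remaining terms of (8) are separable in $i$, and $\nabla Q$ is $1$-Lipschitz. This proves smoothness. Also $\Phi\ge0$ and $\Phi(0)\le T(\|\phi\|_\infty+\|\psi\|_\infty)$.

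For the last claim, write $\Phi=G(\rho_1,\dots,\rho_T)+\sum_iQ(z_i)$. Then

$$
\partial_iG=\phi'(\rho_i)+\Gamma(\sigma_i)\psi'(\rho_i)+\sum_{l>i}\Gamma'(\sigma_l)\psi(\rho_l).
$$

The last sum has at most one nonzero term, and it vanishes if $\rho_i>\frac14$. It follows that $\partial_iG\ge0$ always. It also follows that $\partial_iG\ge1$ if $\sigma_i\le\frac1{16}$ and $\rho_i\le16$: use $\phi'$ when $\rho_i\le\frac14$, and $\psi'$ otherwise.

Since $Q$ is convex and $Q(z_i^*)=0$,

$$
\langle\nabla_{z_i}\Phi,\,z_i-z_i^*\rangle\ge2\rho_i\,\partial_iG+Q(z_i). \tag{9}
$$

Let $j\le T$ be the first index with $\sigma_{j+1}>\frac1{16}$. It exists because $\rho_T\ge\frac12$.

If $\rho_j\le16$, then $\partial_iG\ge1$ for all $i\le j$. Summing (9) over these $i$ gives $\|\nabla\Phi\|\sqrt{\sigma_{j+1}}\ge2\sigma_{j+1}$, so $\|\nabla\Phi\|\ge\frac12$.

If $\rho_j>16$, put $R=\sqrt{\rho_j}>4$. Then $\|z_j\|\ge R-1$, and (9) gives $\|\nabla\Phi\|\ge(R-2)^2/(2R)\ge\frac12$. ∎

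### C.2 Embeddings and hidden information

Each sample $n$ will use one chain. It also has *keys* $\zeta_{n,m,i}\in\{1,\dots,d\}$, for $m\le\nu$ and $i\le T$. Its embeddings are

$$
h_{n,m}=\Big(z_{i,m},\ \chi\big(\tfrac34\omega_{i,m}\big)\,e_{\zeta_{n,m,i}}\Big)_{i\le T}.
$$

At an argument $(z_{i,m},y_{i,m})_{i,m}$, the loss $\ell_n$ is (8) with $\sigma_i$ replaced by

$$
\tilde\sigma_i=\frac1\nu\sum_{j<i}\sum_{m\le\nu}\Big[\omega_{j,m}+\chi(\omega_{j,m})\Big(1-\chi\big(\|y_{j,m}-e_{\zeta_{n,m,j}}\|^2\big)\Big)\Big]. \tag{10}
$$

On true embeddings, $\chi(\omega_{j,m})\ne0$ implies $y_{j,m}=e_{\zeta_{n,m,j}}$. So there $\tilde\sigma_i=\sigma_i$, and $f_n=\Phi$.

Call the targets and keys *secrets*, and draw them independently and uniformly. A *schedule* is a rule for releasing secrets that depends only on the draws $(m_k,n_k)$ and has two properties.

- The targets of each chain are released in order, either initially or between the forward and backward steps of an iteration.
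- The key $\zeta_{n,m,i}$ is released at the start of the first iteration that draws $(m,n)$ after its target $\xi_i$ has been released.

A key is *pending* if it is unreleased but its target is released. A chain is *unfinished* while its last target is unreleased. A schedule is *admissible* if, initially and during every backward step, each sample with an unfinished chain has at least $\nu$ pending keys.

**Lemma 5.** *Fix an admissible schedule, and let $d\ge4\nu(\nu+1)NT(2BK+1)$. With probability at least $\frac34$, the output of a $B$-protocol has $\rho_T\ge\frac12$ in every chain that is unfinished after $K$ iterations.*

*Proof.* Say that a call, or the output, *hits* $\xi_i$ if it contains a block with $\omega_{i,m}<\frac12$. A call to $\ell_n$ hits $\zeta_{n,m,i}$ if $\|y_{i,m}-e_{\zeta_{n,m,i}}\|^2<\frac12$.

Suppose a call hits no unreleased secret. Then the following simplifications are exact in a neighborhood of its argument.

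- In an embedding, the key component of each unreleased target is zero, since $\frac34\omega_{i,m}\ge\frac38>\frac13$. The keys of the other components were released by the start of the iteration.
- In (10), the factor $\chi(\|y_{j,m}-e_{\zeta_{n,m,j}}\|^2)$ is zero for each unreleased key.
- In the loss, $\phi(\rho_i)=\phi(1)$ for each unreleased $\xi_i$, since $\rho_i\ge\frac12$.
- In the loss, $\Gamma(\tilde\sigma_i)=0$ for each unreleased $\xi_i$. Indeed, at least $\nu$ brackets of (10) belong to pending keys. Each equals $\omega+\chi(\omega)\ge\frac14$ for some $\omega\ge0$, so $\tilde\sigma_i\ge\frac14$.

The simplified formulas involve only released secrets. The same is true of the free information at $\theta^0=0$, where all key components vanish locally and nothing is hit.

Consider a surrogate run in which every call is answered by the simplified formulas. Condition on the draws and on the protocol's random seed, which fixes the schedule. Each call is then a function of the secrets released so far, and is independent of the others.

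A vector is within squared distance less than $\frac12$ of at most one basis vector. So a call hits a given unreleased secret with probability at most $\nu/d$, and the same holds for the output. There are at most $2BK$ calls and $(\nu+1)NT$ secrets. With probability at least $\frac34$, no unreleased secret is ever hit.

On this event, induction over the calls shows that the real and surrogate runs coincide. The output then hits no unreleased $\xi_T$, which proves the claim. ∎

By Lemmas 4 and 5, a chain that is unfinished with probability at least $\frac12$ satisfies

$$
\mathbb E\|\nabla\Phi(\hat z)\|^2\ge\tfrac14\big(\tfrac12-\tfrac14\big)=\tfrac1{16}, \tag{11}
$$

where $\hat z$ is its part of the output.

We also use a rescaling. Suppose an instance satisfies Assumption 2 with constants $L',\Delta'$. Multiply the losses by $\Delta/\Delta'$, and multiply the arguments of the embeddings by $\sqrt{L\Delta'/(L'\Delta)}$. The new instance has constants $L,\Delta$, and its squared gradient norms are multiplied by $L\Delta/(L'\Delta')$. A protocol for the new instance is also a protocol for the old one.

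### C.3 The term $\sqrt N/q_1$

Take $\nu=1$, and give each sample its own chain on a separate part of $\theta_1$. Let $T=2+\lfloor2Kq_1/N\rfloor\le4Kq_1/N$. Assumption 2 holds with $L'=L_0/\sqrt N$ and $\Delta'=\Delta_0T$.

Release the first target of each chain initially. Release the next target of chain $n$ whenever $(1,n)$ is drawn. In every backward step, the newest target of an unfinished chain has a pending key, so the schedule is admissible.

The pair $(1,n)$ is drawn $Kq_1/N$ times in expectation. By Markov's inequality, each chain is unfinished with probability at least $\frac12$. The chains use disjoint variables, so (11) gives $\mathbb E\|\nabla F(\hat\theta)\|^2\ge1/(16N)$. After rescaling,

$$
\mathbb E\|\nabla F(\hat\theta)\|^2\ge\frac1{64L_0\Delta_0}\cdot\frac{\sqrt N}{q_1}\cdot\frac{L\Delta}K. \tag{12}
$$

### C.4 The terms $\tau_\nu$

Fix $2\le\nu\le M$. If $\tau_\nu<11$, then (12) already gives the required bound, since $\sqrt N/q_1\ge1$. Otherwise put $b=\lfloor\tau_\nu/11\rfloor\ge\tau_\nu/22$. Let all samples use one chain, shared by clients $1,\dots,\nu$, of length

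$$
T=\nu+1+\lfloor4K/b\rfloor\le90K/\tau_\nu.
$$

The inequality uses $\nu\tau_\nu\le MN/q_1\le K$. Here $L'=L_0$ and $\Delta'=\Delta_0T$.

**The schedule.** At iteration $k$, let $k_m\le k$ be the last iteration that drew $(m,n_k)$, and put $a_m=k-k_m$. If there is none, put $a_m=\infty$. Call $k$ a *collision* if $m_k\le\nu$ and $\sum_{m\le\nu}a_m\le2\nu b$. Call $k$ *marked* if it is a collision or a multiple of $b$. Release $\nu$ targets initially, and one more at each marked iteration until the chain is finished.

**Admissibility.** Every sample has at least $\nu$ pending keys initially, and also just after a target is released. At an unmarked iteration, only sample $n_k$ can lose pending keys, and only if $m_k\le\nu$. Consider such an iteration while the chain is unfinished.

If $a_m=\infty$ for some $m\le\nu$, the keys of $(m,n_k)$ for the first $\nu$ targets are pending. Otherwise, at least $\lfloor a_m/b\rfloor$ targets were released in iterations $k_m+1,\dots,k$, and their keys for $(m,n_k)$ are pending. Since $k$ is not a collision, the number of pending keys is at least

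$$
\sum_{m\le\nu}\lfloor a_m/b\rfloor\ge\frac1b\sum_{m\le\nu}a_m-\nu>\nu.
$$

**Counting collisions.** Fix $m_k=m\le\nu$ and $n_k=n$. In a collision, the other $\nu-1$ ages are positive integers with sum at most $2\nu b$. There are $\binom{2\nu b}{\nu-1}$ such tuples. Each occurs with probability at most $\prod_{m'\le\nu,\,m'\ne m}(q_{m'}/N)$. Summing over $m$ and $n$ with weights $q_m/N$ gives

$$
\mathbb P(k\text{ is a collision})\le\nu\binom{2\nu b}{\nu-1}\tau_\nu^{-\nu}\le\frac\nu{2b}\cdot\frac{(2\nu b)^\nu}{\nu!\,\tau_\nu^\nu}\le\frac\nu{2b}\Big(\frac{2eb}{\tau_\nu}\Big)^\nu\le\frac{\nu2^{-\nu}}{2b}\le\frac1{4b}.
$$

The expected number of marked iterations is thus at most $2K/b$. With probability at least $\frac12$ there are at most $4K/b$ of them, and then the chain is unfinished. By (11) and rescaling,

$$
\mathbb E\|\nabla F(\hat\theta)\|^2\ge\frac1{1440L_0\Delta_0}\cdot\frac{\tau_\nu L\Delta}K. \tag{13}
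$$

The expectations in (12) and (13) include the secrets, so each bound holds for some fixed choice of them. Taking the instance that corresponds to the largest term of (1) proves Theorem 3. ∎

## D Proof of Corollary 1

The lower bound is Theorem 3. For the upper bound, allot $\lceil K/4\rceil$ iterations to each initialization sweep. Put $y=q_1K/N\ge16\ln(2NM)$. The probability that a sweep is incomplete is at most

$$
2NMe^{-y/4}\le2NM\,(2NM)^{-2}\,\frac8y\le\frac4{q_1K}\le\frac{4\Lambda}K.
$$

In that case output $\theta^0$, which satisfies $\|\nabla F(\theta^0)\|^2\le2L\Delta$.

Otherwise run Algorithm 1 for the remaining iterations, of which there are at least $K/4$, and output a uniformly chosen iterate. An iteration lies in at most $1+\log_2K$ windows, so this is a $B$-protocol. The remaining draws are independent of the sweeps, and Theorem 1 gives

$$
\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{(8\Lambda+1760s)L\Delta}{K}.
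$$

Since $s\le14\Lambda\ln(4M)$, the claim follows. ∎
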